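# Incrementally Updated Gradient Methods with a Learned Metric: Nearly Optimal Complexity for Sums of Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a sum of $m$ smooth convex functions of $n$ variables plus a convex regularizer, when the smooth functions are accessed one gradient at a time and arithmetic is exact. For convex quadratic components, a randomized incremental procedure approximates the Hessian of the sum within a factor $1+\eta$ in every direction, using $\tilde O(m+n/\eta^2)$ component gradients in expectation. This count does not depend on any condition number. If the sum is strictly convex, the incrementally updated gradient method with this metric reduces the optimality gap by a factor $\varepsilon$ after $O(m\log(1/\varepsilon))$ further gradients. Lower bounds show that the randomized complexity of this problem is $\min\{mn,\ n+m\log(1/\varepsilon)\}$ up to powers of $\log(mn)$, and that it is of order $mn$ if the components may be nonconvex. We extend the upper bounds to convex components with Lipschitz Hessians whose sum has a stable Hessian, as in regularized logistic regression.

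**Keywords** Incrementally updated gradient method · Variable metric · Symmetric rank-one update · Oracle complexity · Spectral approximation

## 1 Introduction

When an objective contains a sum of many smooth functions, the natural unit of cost is the gradient of one of them. We write $m$ for the number of components and $n$ for the number of variables, and we call $m$ component gradients a *pass*. Blatt, Hero, and Gauchman [1] showed that a sum of stored component gradients, refreshed one at a time, can be used with a constant stepsize. Tseng and Yun [2] developed this into the incrementally updated gradient (IUG) framework, which admits constraints, regularizers and a variable metric. The linear rates known for such methods [2–4] deteriorate with the conditioning of the problem.

Tseng and Yun suggested accelerating the method by building a Hessian approximation from gradient information. Their analysis, however, uses only eigenvalue bounds on the metric, and their experiments use the identity. This leaves a basic question: how many component gradients does a good metric cost?

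The question is already difficult for convex quadratics, where the existing approaches give the following.

- Accelerated variance reduction needs $O((m+\sqrt{m\kappa})\log(1/\varepsilon))$ gradients, where $\kappa$ is a condition number [5]. This is essentially optimal for smooth strongly convex sums in high dimension [6], but $\kappa$ can be arbitrarily large.
- Conjugate gradient and quasi-Newton methods applied to the whole sum terminate after about $n$ passes, or $mn$ gradients. Cutting-plane bounds are of the same order, up to logarithms, unless each component depends on few variables [7].
- Incremental quasi-Newton methods [8–10] converge superlinearly near a solution. They maintain one matrix per component, and learning $m$ general matrices again takes order $mn$ gradients.
- A sum of positive semidefinite matrices is well approximated by about $n$ reweighted terms [11]. Such approximations can be found quickly when factors of the terms are available [12–14], but gradients do not supply factors. Reading the sampled terms in full costs order $n^2$ gradients. So does a full-rank sketch of their sum, of the kind used in [15].

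When $m$ and $n$ are comparable, the published bounds known to us that are free of conditioning are therefore of order $n^2$ or more.

In this paper, we show that $m$ and $n$ enter the cost additively. For convex quadratic components, a constant-factor approximation of the Hessian costs $m+n$ gradients, up to powers of $\log(mn)$; see Theorem 4.1. The IUG method with this metric gains a constant factor per pass for every convex regularizer, provided that the quadratic sum is strictly convex; see Theorem 5.1. When $m\ge n$, the whole computation takes a polylogarithmic number of passes, however ill conditioned the problem is. Theorem 6.1 extends this to convex components with Lipschitz Hessians, under a stability assumption on the Hessian of their sum. Theorems 7.1 and 7.2 show that the quadratic results are optimal up to logarithms, and that convexity of each component is indispensable.

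The construction applies symmetric rank-one (SR1) updates to one component at a time and stops after a random number of steps. Large curvature is always recorded. Small curvature is recorded rarely and with a large weight, so that it stands in for the components that were not examined. A typical component then costs its share of the dimension, rather than the dimension itself.

The ingredients have precedents: greedy quasi-Newton directions [16], unbiased random truncation [17], and refinement along nested uniform samples [12]. The lower bound for a single quadratic follows Braverman, Hazan, Simchowitz, and Woodworth [18]. Our contributions are (i) the estimator and its nearly linear query bound, and (ii) the resulting determination, up to logarithms, of the gradient complexity of convex quadratic sums for all $m$, $n$ and $\varepsilon$.

## 2 Problem Setting and Framework

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\preceq$ denotes the semidefinite order, and $\|v\|_H^2=\langle v,Hv\rangle$. The eigenvalues of $B\succeq0$ are $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$, and its *effective dimension* is
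$$\operatorname{ed}(B):=\sum_j\min\{1,\lambda_j(B)\}.$$
The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For a failure probability $\delta\in(0,1/2]$, we put $\Lambda:=\ln(2mn/\delta)$, and $\tilde O(\cdot)$ hides powers of $\Lambda$.

The problem is
$$\min_{x\in\mathbb R^n}F(x):=f(x)+P(x),\qquad f(x):=\sum_{i=1}^m f_i(x),\tag{1}$$
where each $f_i:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable, and $P$ is a known proper, convex, lower semicontinuous function. The optimal value is $F^*$.

We count evaluations of $\nabla f_i(x)$, at any $i$ and any $x\in\mathbb R^n$. Arithmetic is exact, and the cost of subproblems involving $P$ is not counted.

With a fixed metric $H\succ0$, a stepsize $\alpha\in(0,1]$ and $x^0\in\operatorname{dom}P$, the IUG method of [2] is
$$g^k=\sum_{i=1}^m\nabla f_i(x^{\tau_i^k}),\qquad \max\{0,k-K\}\le\tau_i^k\le k,\tag{2}$$
$$d^k=\arg\min_d\Big\{\langle g^k,d\rangle+\tfrac12\|d\|_H^2+P(x^k+d)\Big\},\qquad x^{k+1}=x^k+\alpha d^k.\tag{3}$$
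Refreshing one gradient per iteration in cyclic order gives $K=m-1$. Refreshing all of them gives $K=0$.

If $f_i$ is quadratic with Hessian $A_i$, then $A_iv=\nabla f_i(x^0+v)-\nabla f_i(x^0)$. After one initial pass, a *product* $A_iv$ thus costs one gradient. In Sects. 3 and 4 we count products.

## 3 Properties of Rank-One Updates

This section gathers the facts about SR1 updates that are needed for both the upper and the lower bounds. For a symmetric matrix $B$ and unit vectors $s_1,s_2,\dots$, define
$$R_0=B,\qquad y_t=R_{t-1}s_t,\qquad\sigma_t=\langle s_t,y_t\rangle,\qquad R_t=R_{t-1}-\frac{y_ty_t^T}{\sigma_t},\tag{4}$$
as long as $\sigma_t\ne0$. The matrix $B-R_t$ is the SR1 approximation of $B$ started from zero. It is determined by the products $Bs_1,\dots,Bs_t$.

If $B\succeq0$, then $R_t=R_{t-1}^{1/2}(I-\Pi)R_{t-1}^{1/2}$, where $\Pi$ projects onto the line through $R_{t-1}^{1/2}s_t$. Hence
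$$0\preceq R_t\preceq R_{t-1},\qquad\ker R_t=\ker R_{t-1}+\operatorname{span}\{s_t\}.\tag{5}$$
In particular, if each $s_t$ lies in the range of $R_{t-1}$, then the $s_t$ are orthonormal and $R_r=0$ for $r=\operatorname{rank}B$.

The first lemma shows that nearly greedy directions remove large eigenvalues at a cost that does not depend on their size. Its determinant argument is modeled on the analysis of weak greedy algorithms in [19].

**Lemma 3.1** *Let $B\succeq0$ have rank $r$. Suppose that $s_t\in\operatorname{range}R_{t-1}$ and $\sigma_t\ge\|R_{t-1}\|/2$ for $t=1,\dots,r$. Then $\sigma_t\le4\lambda_{\lceil t/2\rceil}(B)$ for $t=1,\dots,r$.*

*Proof* Write $\lambda_j=\lambda_j(B)$. Let $k=2j-1\le r$ and $S=[s_1\cdots s_k]$. By (5), $R_kS=0$, so
$$S^TBS=\sum_{t\le k}(S^Ty_t)(S^Ty_t)^T/\sigma_t.$$
The first $t-1$ entries of $S^Ty_t$ vanish, and its $t$th entry is $\sigma_t$. This is a triangular factorization, and eigenvalue interlacing gives
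$$\sigma_1\cdots\sigma_k=\det(S^TBS)\le\lambda_1\cdots\lambda_k\le\lambda_1\cdots\lambda_{j-1}\lambda_j^{\,j}.$$
Since $B-R_{t-1}$ has rank $t-1$, we have $\|R_{t-1}\|\ge\lambda_t$. We use $\sigma_t\ge\lambda_t/2$ for $t<j$, and $\sigma_t\ge\|R_{k-1}\|/2$ for $j\le t\le k$. This yields $\|R_{k-1}\|^j\le2^k\lambda_j^{\,j}$, so $\|R_{k-1}\|\le4\lambda_j$. Finally, $\sigma_t\le\|R_{k-1}\|$ for all $t\ge k$. □

Such directions are supplied by the power method with a random start; see [20] for sharper estimates.

**Lemma 3.2** *Let $0\ne R\succeq0$, let $z$ be a standard Gaussian vector, and let $s=R^\ell z/\|R^\ell z\|$ with $\ell\ge1$. Then $\langle s,Rs\rangle\ge\|R\|/2$ with probability at least $1-2ne^{-\ell/4}$.*

*Proof* In an eigenbasis of $R$, the quantity $\langle s,Rs\rangle-\lambda_1/2$ has the sign of
$$\sum_j\lambda_j^{2\ell}(\lambda_j-\lambda_1/2)z_j^2\ \ge\ \tfrac12\lambda_1^{2\ell+1}\big(z_1^2-4^{-\ell}\|z\|^2\big).$$
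The right side is nonnegative unless $\|z\|^2>2^\ell$ or $z_1^2<2^{-\ell}$. These events have probabilities at most $n2^{-\ell}$ and $2^{-\ell/2}$. □

The last lemma is used only in Sects. 6 and 7. Let $X$ be a $d\times d$ matrix of independent standard Gaussians. We call $(X+X^T)/\sqrt2$ a *Wigner matrix* and $X^TX$ a *Wishart matrix* of dimension $d$. A Wigner matrix $W$ has $\mathbb E\|W\|_F^2=d(d+1)\le2d^2$. The following conditioning principle is standard; compare [18, 21].

**Lemma 3.3** *Let $s_1,s_2,\dots$ be orthonormal, with each $s_t$ chosen from $Bs_1,\dots,Bs_{t-1}$ and randomness independent of $B$. Let $V_t=\operatorname{span}\{s_1,\dots,s_t\}$, and condition on everything observed before $Bs_t$.*

(a) *If $B$ is Wigner, its compression to $V_{t-1}^\perp$ is Wigner. In particular, the projection of $Bs_t$ onto $V_{t-1}^\perp$ is $\sqrt2\,z_0s_t+z$, with $z_0\in\mathbb R$ and $z\in V_t^\perp$ independent standard Gaussians. If several independent Wigner matrices are queried in any adaptive order, their compressions remain independent.*

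(b) *If $B$ is Wishart, then $y_t=\sigma_ts_t+\sqrt{\sigma_t}\,z$, where $\sigma_t$ is chi-squared with $n-t+1$ degrees of freedom and $z$ is an independent standard Gaussian in $V_t^\perp$.*

*Proof* Both laws are orthogonally invariant. By induction, it suffices to treat one query along the first coordinate. Part (a) then follows from the independence of the entries.

For (b), write $X=[x\ X']$. Then $\sigma_1=\|x\|^2$, $z=X'^Tx/\|x\|$, and $R_1$ restricted to $V_1^\perp$ is $X'^T(I-xx^T/\|x\|^2)X'$. These three objects are independent, and the last is Wishart of dimension $n-1$. □

We also use a consequence of Pinsker's inequality. If two Gaussian laws on the same affine space have a common covariance $\succeq\zeta^2I$, and their means differ by $v$, then their total variation distance is at most $\|v\|/(2\zeta)$.

## 4 Incremental Construction of the Metric

Let $A_1,\dots,A_m\succeq0$ and $A=\sum_iA_i$. Given $\eta\in(0,1]$ and $\delta\in(0,1/2]$, set
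$$\theta=\frac\eta5,\qquad\ell=\Big\lceil4\ln\frac{5m^2n^4}{\delta}\Big\rceil,\qquad\gamma=\frac{\ell^2}{\theta^2},\qquad[a]=\min\Big\{1,\max\Big\{a,\frac1{mn}\Big\}\Big\}.$$
The first algorithm estimates a partial sum $A_J=\sum_{i\in J}A_i$, measuring curvature in a reference metric $G\succ0$. It uses $B_i:=G^{-1/2}A_iG^{-1/2}$ only through products.

**Algorithm 1**

*Step 1.* Set $M=0$ and draw standard Gaussian vectors $z_1,\dots,z_\ell$. Perform Steps 2 and 3 for each $i\in J$.

*Step 2.* Compute $\rho=\frac4\ell\sum_j\langle z_j,B_iz_j\rangle$. Set $p=[\gamma\rho]$ and $C=0$. Draw $U_i$ uniformly from $(0,1)$.

*Step 3.* While $U_i\le p$, do the following. Draw a new standard Gaussian $z$ and compute $u=(B_i-C)^\ell z$. If $u=0$, leave the loop. Otherwise put $s=u/\|u\|$, $y=(B_i-C)s$, $\sigma=\langle s,y\rangle$, and update in this order:
$$C\leftarrow C+\frac{yy^T}{\sigma},\qquad M\leftarrow M+\frac{yy^T}{p\,\sigma},\qquad p\leftarrow\min\{p,[2\gamma\sigma]\}.$$

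*Step 4.* Return $\hat A=G^{1/2}MG^{1/2}$.

One execution of the loop uses at most $\ell+1$ products. By (5), there are at most $n+1$ executions for each $i$.

**Lemma 4.1** *Suppose that $A_J\preceq T$ and $G\preceq2T$. Let $Z$ be the total number of executions of the loop. There is an event $\mathcal G$ such that:*

(a) *with probability at least $1-\delta/(mn^2)$, $\mathcal G$ occurs and $-\theta T\preceq\hat A-A_J\preceq\theta T$;*

(b) *$\mathbb E[Z\,1_{\mathcal G}]\le2+20\gamma\sum_{i\in J}\operatorname{ed}(B_i)$.*

*Proof* Draw all Gaussian vectors in advance. For each $i$, continue the recursion (4) for $B_i$ to its end, ignoring $U_i$. Almost surely this takes $r=\operatorname{rank}B_i$ steps. It defines
$$p_1=[\gamma\rho],\qquad p_{t+1}=\min\{p_t,[2\gamma\sigma_t]\},$$
where we suppress the index $i$. Since $p_t$ is nonincreasing, the algorithm makes update $t$ exactly when $U_i\le p_t$. The contribution of component $i$ to $M$ is therefore
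$$\sum_{t=1}^r\frac{1\{U_i\le p_t\}}{p_t}\,(R_{t-1}-R_t).\tag{6}$$
Given the Gaussian vectors, these contributions are independent and have means $B_i$.

Let $\mathcal G$ be the event that $\rho\ge\|B_i\|$ and $\sigma_t\ge\|R_{t-1}\|/2$ for all $i$ and $t$. It depends only on the Gaussian vectors. The number $\rho$ is at least $4\|B_i\|/\ell$ times a chi-squared variable with $\ell$ degrees of freedom. By the Chernoff bound, that variable is below $\ell/4$ with probability at most $(e^{3/4}/4)^{\ell/2}\le e^{-\ell/4}$. Together with Lemma 3.2, this gives
$$\Pr(\mathcal G^c)\le3mn^2e^{-\ell/4}.\tag{7}$$

(a) Condition on Gaussian vectors for which $\mathcal G$ holds. Since $\|R_t\|$ is nonincreasing, we have $p_t\ge\min\{1,\gamma\|R_{t-1}\|\}$.

The terms of (6) with $p_t=1$ are not random. Let $Y_i$ be the sum of the others, which, if present, are those with $t\ge t_0$ for some $t_0$. For these terms $\|R_{t-1}\|\le p_t/\gamma$. Summation by parts gives
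$$0\preceq Y_i\preceq\sum_{t=t_0}^r\frac{R_{t-1}-R_t}{p_t}=\frac{R_{t_0-1}}{p_{t_0}}+\sum_{t=t_0+1}^r\Big(\frac1{p_t}-\frac1{p_{t-1}}\Big)R_{t-1}.$$
Using $1-a\le\ln(1/a)$ and $p_t\ge1/(mn)$, we obtain
$$\|Y_i\|\le\frac1\gamma\Big(1+\sum_{t=t_0+1}^r\Big(1-\frac{p_t}{p_{t-1}}\Big)\Big)\le\frac{1+\ln(mn)}\gamma\le\frac{\ell}{4\gamma}.$$

Put $X_i=T^{-1/2}G^{1/2}Y_iG^{1/2}T^{-1/2}$ and $\beta=\theta^2/(2\ell)$. Since $G\preceq2T$, we have $0\preceq X_i\preceq\beta I$. Since $A_J\preceq T$, we have $\sum_i\mathbb EX_i\preceq I$. Hence $\|X_i-\mathbb EX_i\|\le\beta$ and $\sum_i\mathbb E(X_i-\mathbb EX_i)^2\preceq\beta I$.

We now use the matrix Bernstein inequality [22, Theorem 1.4]. It concerns independent, centered, symmetric $n\times n$ matrices of norm at most $\beta$, whose expected squares have a sum of norm at most $v$. It bounds the probability that their sum has norm at least $\theta$ by $2n\exp(-\theta^2/(2v+2\beta\theta/3))$. With $v=\beta$, this is at most $2ne^{-2\ell/3}$. Here
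$$\sum_i(X_i-\mathbb EX_i)=T^{-1/2}(\hat A-A_J)T^{-1/2}.$$
Adding (7), the total failure probability is at most $5mn^2e^{-\ell/4}\le\delta/(mn^2)$.

(b) Given the Gaussian vectors, the expected number of executions for component $i$ is
$$\sum_{t=1}^{r+1}p_t\le\frac2m+\min\{1,\gamma\rho\}+\sum_{t=1}^r\min\{1,2\gamma\sigma_t\}.$$
On $\mathcal G$, Lemma 3.1 bounds the last sum by $2\sum_j\min\{1,8\gamma\lambda_j(B_i)\}\le16\gamma\operatorname{ed}(B_i)$. Also,
$$\mathbb E\min\{1,\gamma\rho\}\le\min\{1,4\gamma\operatorname{tr}B_i\}\le4\gamma\operatorname{ed}(B_i).$$
Summing over $i$ proves (b). □

Algorithm 1 is thus accurate when $G$ is not too large, and cheap when $G$ is not too small. Following the idea of [12], we obtain such a $G$ from a random half of the components.

**Algorithm 2**

*Step 1.* Set $A_0=0$ and draw a standard Gaussian $v$. For $i=1,\dots,m$, do the following: while $y:=A_iv\ne0$, add $\theta yy^T/(n\langle v,y\rangle)$ to $A_0$ and redraw $v$ as a standard Gaussian in $\ker A_0$. If $A_0=0$ at the end, return $H=0$. Otherwise carry out the remaining steps within the range of $A_0$.

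*Step 2.* Draw a uniformly random permutation $\pi$ of $\{1,\dots,m\}$. Set $G_{-1}=A_0$ and $Q=\lceil\log_2m\rceil$.

*Step 3.* For $q=0,\dots,Q$, let $m_q=\min\{2^q,m\}$ and $J_q=\{\pi(1),\dots,\pi(m_q)\}$. Run Algorithm 1 with $J=J_q$ and $G=G_{q-1}$, and set $G_q=A_0+\hat A$.

*Step 4.* Return $H=G_Q/(1-\theta)$, extended by zero on $\ker A_0$.

**Theorem 4.1** *For any $A_1,\dots,A_m\succeq0$, the output of Algorithm 2 satisfies*
$$A\preceq H\preceq(1+\eta)A$$
*with probability at least $1-\delta$. The expected number of products is $O(m\Lambda+n\Lambda^4/\eta^2)$.*

*Proof* Each addition in Step 1 raises the rank of $A_0$, since $v\in\ker A_0$ and $\langle v,y\rangle>0$. So there are at most $n$ additions and $m+n$ products. Each added term is $\preceq(\theta/n)A_i$ by the Cauchy–Schwarz inequality, whence $A_0\preceq\theta A$. Almost surely, $A_iv=0$ only if $A_i$ vanishes on the current $\ker A_0$. Thus $\ker A_0=\ker A$ at the end, and after restriction to the range we may assume $A_0\succ0$. The restriction does not increase the dimension, so all bounds above remain valid.

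Let $J_{-1}=\emptyset$, $m_{-1}=0$, and $T_q=A_0+A_{J_q}$. Consider the relation
$$(1-\theta)T_q\preceq G_q\preceq(1+\theta)T_q.\tag{8}$$
It holds for $q=-1$. If it holds for $q-1$, then Lemma 4.1 applies at stage $q$ with $T=T_q$. There are $Q+1\le m$ stages. Hence, with probability at least $1-\delta/n^2$, both (8) and the event $\mathcal G$ hold at every stage. Call this event $\mathcal E$. On $\mathcal E$, since $\theta\le1/5$,
$$A\preceq H\preceq\frac{(1+\theta)^2}{1-\theta}A\preceq(1+4\theta)A\preceq(1+\eta)A.$$

It remains to count products. Suppose that (8) holds for $q-1$, and write $T=T_{q-1}$. Then $G_{q-1}\succeq T/2$. Since $\min\{1,\lambda\}\le2\lambda/(1+\lambda)$, at stage $q$ we have
$$\operatorname{ed}(B_i)\le2\operatorname{ed}(T^{-1/2}A_iT^{-1/2})\le4w_i,\qquad w_i:=\operatorname{tr}\big(A_i(T+A_i)^{-1}\big).$$
The numbers $w_i$ depend only on $A_0$ and $\pi$. For the old indices,
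$$\sum_{i\in J_{q-1}}w_i\le\sum_{i\in J_{q-1}}\operatorname{tr}(A_iT^{-1})\le n.$$
For a position $j>m_{q-1}$, condition on the set $S=J_{q-1}\cup\{\pi(j)\}$. Then $\pi(j)$ is uniform in $S$, and $\sum_{i\in S}\operatorname{tr}(A_i(A_0+A_S)^{-1})\le n$. So $\mathbb Ew_{\pi(j)}\le n/(m_{q-1}+1)$. There are at most $m_{q-1}+1$ new positions, and hence $\mathbb E\sum_{i\in J_q}w_i\le2n$.

By Lemma 4.1(b), the event $\mathcal E$ contributes at most $(Q+1)(2+160\gamma n)$ to the expected number of loop executions. Since $\sum_qm_q\le3m$, its complement contributes at most $3m(n+1)\delta/n^2\le3m/n$. Step 2 of Algorithm 1 uses at most $3m\ell$ products in all. The expected total is therefore at most
$$m+n+3m\ell+(\ell+1)\big((Q+1)(2+160\gamma n)+3m/n\big),$$
which is $O(m\Lambda+n\Lambda^4/\eta^2)$. □

Theorem 4.1 assumes nothing about the ranks, norms or similarity of the $A_i$. In contrast with [8–10], only a fixed number of $n\times n$ matrices is stored, since $C$ is discarded after each component.

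The vectors $G^{-1/2}z_j$ are shared by all components. Each product in Step 2 of Algorithm 1 therefore needs only $O(n)$ additional operations, while each product in Step 3 needs $O(n^2)$. A Cholesky factor can replace $G^{1/2}$. The expected arithmetic beyond the products is thus $\tilde O(mn+n^3/\eta^2)$.

## 5 Convergence Rate Analysis

We now use the learned metric in (2)–(3). The stepsize bound in [2] involves the sum of the Lipschitz constants of the component gradients. Even in the metric $H=A$, that sum can be as large as $\min\{m,n\}$.

The next lemma adapts the descent argument of [2–4] so that only the Hessian of the whole sum appears. Convexity of the components is what permits this.

**Lemma 5.1** *Suppose that $H\succ0$ and $aH\preceq\nabla^2f(x)\preceq H$ on $\operatorname{dom}P$, where $a\in(0,1]$. Then (2)–(3) with $\alpha=1/(2K+1)$ satisfies*
$$F(x^k)-F^*\le(1-a\alpha)^k\big(F(x^0)-F^*\big).$$

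*Proof* Let $x^*$ be the minimizer of $F$, and put $e_k=F(x^k)-F^*$ and $v^k=\nabla f(x^k)-g^k$. Sums over $j$ below range over $\max\{0,k-K\}\le j<k$. We have
$$v^k=\sum_j\ \sum_{i:\,\tau_i^k\le j}\big(\nabla f_i(x^{j+1})-\nabla f_i(x^j)\big).$$
The inner sum equals $\alpha M_jd^j$, where $M_j$ is an average of Hessians of a partial sum of the $f_i$. By convexity of the components, $0\preceq M_j\preceq H$. Hence
$$\|v^k\|_{H^{-1}}^2\le\alpha^2K\sum_j\|d^j\|_H^2.\tag{9}$$

Define the convex function
$$\psi(d)=\langle\nabla f(x^k),d\rangle+P(x^k+d)-P(x^k),\tag{10}$$
and let $w=a(x^*-x^k)$. Strong convexity of the subproblem in (3) gives
$$\begin{aligned}\psi(d^k)+\tfrac12\|d^k\|_H^2&\le\psi(w)+\tfrac12\|w\|_H^2+\langle v^k,d^k-w\rangle-\tfrac12\|d^k-w\|_H^2\\&\le a\Big(\psi(x^*-x^k)+\tfrac a2\|x^*-x^k\|_H^2\Big)+\tfrac12\|v^k\|_{H^{-1}}^2\\&\le-ae_k+\tfrac12\|v^k\|_{H^{-1}}^2,\end{aligned}$$
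where the last step uses $\nabla^2f\succeq aH$. From $\nabla^2f\preceq H$ and the convexity of $P$, we get $e_{k+1}\le e_k+\alpha\psi(d^k)+\frac{\alpha^2}2\|d^k\|_H^2$. With $b=1-a\alpha$, these inequalities and (9) yield
$$e_{k+1}\le be_k-\frac\alpha2\Big((1-\alpha)\|d^k\|_H^2-\alpha^2K\sum_j\|d^j\|_H^2\Big).$$
If $K=0$, the proof is complete. If $K\ge1$, then $b^K\ge1-\alpha K\ge1/2$. Divide by $b^{k+1}$ and sum over $k$. The total coefficient of $\|d^j\|_H^2$ is at most $\frac\alpha2b^{-j-1}(2\alpha^2K^2-1+\alpha)\le0$, and the claim follows. □

**Theorem 5.1** *Let $f_1,\dots,f_m$ be convex quadratics with a strictly convex sum, and let $H$ be the output of Algorithm 2. With probability at least $1-\delta$, the method (2)–(3) with $\alpha=1/(2K+1)$ satisfies*
$$F(x^k)-F^*\le\Big(1-\frac1{(1+\eta)(2K+1)}\Big)^k\big(F(x^0)-F^*\big)$$
*for every $P$ and all delays allowed by (2). In particular, with $\eta=1$ and cyclic order, the gap is reduced by a factor $\varepsilon\in(0,1/2]$ using*
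$$O\big(m\Lambda+n\Lambda^4+m\ln(1/\varepsilon)\big)$$
*component gradients in expectation.*

*Proof* Apply Theorem 4.1 and then Lemma 5.1 with $a=1/(1+\eta)$. For $\eta=1$ and $K=m-1$, the ratio is at most $1-1/(4m)$, and each iteration uses one gradient. □

For these problems, the ratio in [2, Theorem 6.1] depends on Lipschitz constants and on an error bound constant. The ratio above depends on neither, and $P$ need not be polyhedral.

A large $m$ can be used to improve the ratio further. If $m\ge n\Lambda^3$, the choice $\eta^2=n\Lambda^3/m$ costs $O(\Lambda)$ passes. With $K=0$, each later pass then multiplies the gap by at most $\eta$.

## 6 The Method with Nonquadratic Components

If Hessian–vector products of the components are available, Theorem 4.1 applies directly to $A_i=\nabla^2f_i(x)$. We show that gradients suffice under the following assumption.

**Assumption 6.1** *Each $\nabla^2f_i$ is Lipschitz continuous on $\mathbb R^n$, with a known constant $\Gamma>0$.*

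**Lemma 6.1** *Under Assumption 6.1, for any $x$ and any $\mu>0$, one can compute a matrix $H$ that satisfies*
$$\nabla^2f(x)\preceq H\preceq2\nabla^2f(x)+\mu I$$
*with probability at least $1-\delta$, using $O(m\Lambda+n\Lambda^4)$ component gradients in expectation.*

*Proof* We mask the error of finite differences with a slightly larger Gaussian noise. Set
$$\delta'=\frac\delta{4n},\qquad\nu=\frac\mu{4m},\qquad\zeta=\frac\nu n\sqrt{\frac{\delta'}{2m}},\qquad h=\frac{\delta'\zeta}{mn\Gamma}.$$
Let $A_i=\nabla^2f_i(x)$ and $\tilde A_i=A_i+\nu I+\zeta W_i$, with independent Wigner matrices $W_i$. By Markov's inequality for $\|W_i\|_F^2$, we have $A_i\preceq\tilde A_i\preceq A_i+2\nu I$ for all $i$, except with probability $\delta'$. On that event, Algorithm 2 applied to the $\tilde A_i$, with $\eta=1$ and failure probability $\delta/2$, has the required accuracy and cost. We abort it if an operation is undefined or a loop exceeds $n+1$ executions. Neither happens on semidefinite input.

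To simulate its products, keep for each $i$ the span $V$ of the earlier queries and the answers on $V$. By linearity, only products $\tilde A_is$ with unit $s\perp V$ are needed, and there are at most $mn$ of them in all. The projection of $\tilde A_is$ onto $V$ is known by symmetry. By Lemma 3.3(a), its projection onto $V^\perp$ is conditionally Gaussian. Its mean is the projection of $A_is+\nu s$, and its covariance on $V^\perp$ is $\zeta^2(I+ss^T)$.

We sample from this law with $A_is$ replaced by $(\nabla f_i(x+hs)-\nabla f_i(x))/h$. This moves the mean by at most $\Gamma h$. The simulated and exact runs can therefore be coupled to agree, except with probability $mn\Gamma h/\zeta=\delta'$.

The total failure probability is at most $\delta/2+2\delta'\le\delta$. Beyond one pass at $x$, the simulation never uses more than $mn$ gradients. So the two exceptional events add at most $2\delta'mn\le m$ to the expected cost. □

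The constants $\Gamma$ and $\mu$ affect the difference step, and hence the precision required, but not the number of gradients. For a global rate we use Hessian stability in the spirit of Karimireddy, Stich, and Jaggi [23], whose trust-region argument we follow. Stability is required only of the sum.

**Assumption 6.2** *Constants $\chi\ge1$, $D\ge r>0$ and $\Delta>0$ are known such that:*

(a) *$\nabla^2f(y)\preceq\chi\nabla^2f(x)$ whenever $x,y\in\operatorname{dom}P$ and $\|x-y\|\le r$;*

(b) *$F(x^0)-F^*\le\Delta$, and every $x$ with $F(x)\le F(x^0)$ is within distance $D$ of a minimizer of $F$.*

For sums of logistic losses $\ln(1+e^{-\langle a_j,x\rangle})$, grouped into components in any way, (a) holds with $\chi=e$ and any $r\le1/\max_j\|a_j\|$. For $f(x)=g(Ex)+\langle q,x\rangle$ with $\lambda I\preceq\nabla^2g\preceq\chi\lambda I$, it holds for every $r$, whatever the matrix $E$.

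**Algorithm 3**

*Step 1.* Given $\varepsilon\in(0,1/2]$, set $\mu=2\varepsilon\Delta/(rD)$ and $\bar k=\lceil2\chi^2(D/r)\ln(2/\varepsilon)\rceil$.

*Step 2.* For $k=0,\dots,\bar k-1$, compute $H^k$ at $x^k$ by Lemma 6.1, with failure probability $\delta/\bar k$. With $\psi$ as in (10), let $d^k$ minimize $\psi(d)+\frac\chi2\langle d,H^kd\rangle$ over $\|d\|\le r$. Set $x^{k+1}=x^k+d^k$.

**Theorem 6.1** *Under Assumptions 6.1 and 6.2, Algorithm 3 gives $F(x^{\bar k})-F^*\le\varepsilon\Delta$ with probability at least $1-\delta$. It uses*
$$O\big(\bar k\,(m+n)\ln^4(2mn\bar k/\delta)\big)$$
*component gradients in expectation. If the inequality in Assumption 6.2(a) holds for all $x,y\in\operatorname{dom}P$, one may take $r=D$ and compute a single metric at $x^0$. The expected count is then $O(m\Lambda+n\Lambda^4+m\chi^2\ln(1/\varepsilon))$.*

*Proof* Suppose that every use of Lemma 6.1 succeeds. Let $A$ be the Hessian of $f$ at the point where the current metric was computed. For $\|d\|\le r$ with $x^k+d\in\operatorname{dom}P$, stability gives
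$$\psi(d)+\frac1{2\chi}\langle d,Ad\rangle\le F(x^k+d)-F(x^k)\le\psi(d)+\frac\chi2\langle d,H^kd\rangle.$$
In particular, $e_k=F(x^k)-F^*$ is nonincreasing.

Choose a minimizer $x^*$ within distance $D$ of $x^k$. Put $w=(r/D)(x^*-x^k)$ and $a=1/(2\chi^2)$. Comparing $d^k$ with $aw$, we obtain
$$\begin{aligned}e_{k+1}-e_k&\le a\Big(\psi(w)+\frac1{2\chi}\langle w,Aw\rangle\Big)+\frac{a\mu r^2}4\\&\le a\big(F(x^k+w)-F(x^k)\big)+\frac{a\mu r^2}4\ \le\ -\frac{ar}De_k+\frac{a\mu r^2}4.\end{aligned}$$
Hence $e_{\bar k}\le(1-ar/D)^{\bar k}\Delta+\mu rD/4\le\varepsilon\Delta$. The counts follow from Lemma 6.1. □

When $m\ge n$, the Newton-type rate of [23] is thus attained with a polylogarithmic number of passes per iteration. Forming the Hessian by finite differences would take $n$ passes.

## 7 Lower Bounds

In this section $P\equiv0$, $x^0=0$ and $\varepsilon\in(0,1/2]$. Methods may be randomized and may choose components and query points adaptively, without any span restriction. An output $\hat x$ is *successful* for a quadratic $\varphi$ if $\varphi$ is strictly convex and
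$$\varphi(\hat x)-\min\varphi\le\varepsilon\big(\varphi(0)-\min\varphi\big).$$
We first treat one matrix. Part (a) below is a version of the lower bound in [18], proved here for our accuracy criterion.

**Lemma 7.1** *Let $\varphi(x)=\frac12\langle x,Bx\rangle-x_1$ with $B$ random. Suppose that a method using at most $k-1$ products with $B$ is successful with probability at least $3/4$.*

(a) *If $B$ is Wishart, then $k\ge(n-1)/6$.*

(b) *If $B=I+\xi W$, with $W$ Wigner and $0<\xi\le1/(100n)$, then*
$$k\ge\min\Big\{n,\ \frac{\ln(1/\varepsilon)}{3\ln(22n/\xi)}\Big\}.$$

*Proof* We may assume $k\le n-1$. Treat the output as one more query and orthogonalize. The method then queries orthonormal $s_1,\dots,s_k$, and $\hat x\in V_k$. With the notation (4), let $u_0$ be the first coordinate vector and put
$$\beta_t=\langle u_{t-1},s_t\rangle,\qquad u_t=u_{t-1}-\beta_ty_t/\sigma_t.$$
If $B\succ0$, then $y_t=B\tilde s_t$, where $\tilde s_t$ is $s_t$ made $B$-orthogonal to $V_{t-1}$. Minimizing successively along these conjugate directions shows that the minimum of $\varphi$ on $V_k$ is $-\frac12\sum_{t\le k}\beta_t^2/\sigma_t$. The gradient at that minimizer is $-u_k$.

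(a) We may assume $k\le n-2$. By Lemma 3.3(b),
$$u_t=(u_{t-1}-\beta_ts_t)-\beta_tz/\sqrt{\sigma_t},$$
and the conditional mean of $1/\sigma_t$ is $1/(n-t-1)$. Thus $\|u_t\|^2-\|u_{t-1}\|^2$ and $\beta_t^2/\sigma_t$ both have conditional mean $\beta_t^2/(n-t-1)$. Since $\beta_t^2\le\|u_{t-1}\|^2$,
$$\mathbb E\sum_{t\le k}\frac{\beta_t^2}{\sigma_t}=\mathbb E\|u_k\|^2-1\le\prod_{t=1}^k\Big(1+\frac1{n-t-1}\Big)-1=\frac k{n-k-1}.$$
Success requires this sum to be at least $(B^{-1})_{11}/2$. Now $1/(B^{-1})_{11}$ is the squared distance of one column of $X$ from the span of the others. It is chi-squared with one degree of freedom, and so exceeds $1$ with probability less than $0.32$. Markov's inequality gives $3/4\le0.32+2k/(n-k-1)$, which implies (a).

(b) Except with probability $0.02$, we have $\|B-I\|\le0.1$. In that case the Schur complement $R_{t-1}$ has its eigenvalues on $V_{t-1}^\perp$ in $[0.9,1.1]$. Write $y_t=\sigma_ts_t+w_t$, so that
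$$u_t=(u_{t-1}-\beta_ts_t)-\beta_tw_t/\sigma_t.$$
By Lemma 3.3(a), given the past and $\sigma_t$, the vector $w_t$ is a known vector plus $\xi$ times a standard Gaussian in $V_t^\perp\ne\{0\}$. A standard Gaussian lies in a given ball of radius $1/(10n)$ with probability at most $1/(10n)$. Hence, except with probability $0.1$,
$$\|u_t\|\ge\frac{\xi|\beta_t|}{10n|\sigma_t|}\qquad\text{for all }t\le k.$$

Suppose that neither exception occurs, and let $\vartheta=\xi/(22n)$. If $|\beta_t|\ge\|u_{t-1}\|/2$, the last display gives $\|u_t\|\ge\vartheta\|u_{t-1}\|$. Otherwise $\|w_t\|\le0.1$ gives $\|u_t\|\ge0.8\|u_{t-1}\|$. So $\|u_k\|\ge\vartheta^k$, and the relative gap of $\hat x$ is at least
$$\frac{\langle u_k,B^{-1}u_k\rangle}{\langle u_0,B^{-1}u_0\rangle}\ge0.8\,\vartheta^{2k}.$$
Success with probability $3/4$ forces $\varepsilon\ge0.8\,\vartheta^{2k}$. Since $\ln(0.8/\varepsilon)\ge\frac23\ln(1/\varepsilon)$, this proves (b). □

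The next lemma multiplies these bounds by $m$. It uses a Gaussian form of additive secret sharing to conceal which component holds the unknown matrix.

**Lemma 7.2** *Let $Z$ be a random symmetric matrix, let $\zeta\ge100\,\mathbb E\|Z\|_F>0$, and let $c\in\{0,1\}$. Let $W_1,\dots,W_m$ be Wigner matrices, independent of each other and of $Z$, with average $\bar W$. For $j=1,\dots,m$, let $\mathcal D_j$ be the law of the instance*
$$f_i(x)=\tfrac12\langle x,A_ix\rangle-\frac{x_1}m,\qquad A_i=\frac cmI+\zeta(W_i-\bar W)+1\{i=j\}Z.$$
*Suppose that a method using at most $N$ gradients is successful with probability at least $0.89$ under every $\mathcal D_j$. Then, for $B=cI+Z$, some method as in Lemma 7.1 is successful with probability at least $3/4$ using at most $10N/m$ products.*

*Proof* Given $Z$, all the laws $\mathcal D_j$ are Gaussian on the affine space $\{\sum_iA_i=B\}$, with covariance $2\zeta^2I$ in the Frobenius inner product. Their means differ by at most $\sqrt2\|Z\|_F$. So any two of the $\mathcal D_j$ are within total variation distance $0.01$.

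Under $\mathcal D_1$, some component $j$ receives at most $N/m$ queries in expectation. It receives more than $10N/m$ with probability at most $0.1$ under $\mathcal D_1$, and hence at most $0.11$ under $\mathcal D_j$.

Simulate $\mathcal D_j$ by drawing the $W_i$ and using a product with $B$ only when component $j$ is queried. Stop if more than $10N/m$ products are requested. The success probability is at least $0.78$. □

**Theorem 7.1** *Suppose that a method uses at most $N$ component gradients. Suppose that it is successful with probability at least $0.9$ on every strictly convex sum of $m$ convex quadratics on $\mathbb R^n$. Then*
$$N=\Omega\Big(m+n+m\min\Big\{n,\frac{\ln(1/\varepsilon)}{\ln(2mn)}\Big\}\Big).$$
*If it has the same guarantee on every strictly convex sum of $m$ arbitrary quadratics, then $N=\Omega(mn)$, even for $\varepsilon=1/2$.*

*Proof* First take $f_i(x)=\|x\|^2/(2m)$, and add $\pm x_1$, with a random sign, to one random component. The method queries that component with probability at most $N/m$. Otherwise it must guess the sign. So $N\ge0.4m$.

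Next, take $f_1=\varphi$ with $B$ Wishart and all other components zero. Lemma 7.1(a) gives $N+1\ge(n-1)/6$.

For the last term, use Lemma 7.2 with
$$c=1,\qquad\zeta=\frac1{80m^2n},\qquad\xi=\frac\zeta{200n},\qquad Z=\xi W_0,$$
where $W_0$ is Wigner. By Markov's inequality, all of $W_0,\dots,W_m$ have norm at most $1/(4m\zeta)$, except with probability $64m^3n^2\zeta^2\le0.01$. In that case $\|A_i-I/m\|\le3/(4m)$, so all components are strictly convex. The success probability under each $\mathcal D_j$ is thus at least $0.89$. Lemmas 7.2 and 7.1(b) give
$$\frac{10N}m+1=\Omega\Big(\min\Big\{n,\frac{\ln(1/\varepsilon)}{\ln(2mn)}\Big\}\Big).$$

For arbitrary components, use Lemma 7.2 with $c=0$, $Z$ Wishart and $\zeta=100\,\mathbb E\|Z\|_F$. Lemma 7.1(a) gives $10N/m+1\ge(n-1)/6$.

In each case, the additive constants are absorbed using $N\ge0.4m$. □

**Corollary 7.1** *For strictly convex sums of convex quadratics, the least $N$ for which a method as in Theorem 7.1 exists is*
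$$\min\{mn,\ n+m\ln(1/\varepsilon)\},$$
*up to factors polynomial in $\ln(2mn)$.*

*Proof* The lower bound is Theorem 7.1. For the upper bound, $m(n+1)$ gradients determine the minimizer exactly. Alternatively, use Theorem 5.1 with $\delta=1/20$, and stop at 20 times the bound on its expected cost. □

The dependence on $\eta$ in Theorem 4.1 is also sharp, up to the trivial bound $mn$.

**Theorem 7.2** *Let $n\ge\ln m$ and $\eta\in(0,1]$. Suppose that a method uses at most $N$ products and, for all $A_1,\dots,A_m\succeq0$, returns $H$ with $A\preceq H\preceq(1+\eta)A$ with probability at least $0.9$. Then*
$$N=\Omega\big(\min\{mn,\ m+n/\eta^2\}\big).$$

*Proof* The method must distinguish the zero instance from one in which a random component equals $I$. This gives $N\ge0.8m$. If $A_1=B$ is Wishart and the other components vanish, then a correct $H$ makes $H^{-1}u_0$ successful for $\varphi$ with $\varepsilon=1/4$. So $N=\Omega(n)$ by Lemma 7.1(a). These bounds suffice when $\eta>1/360$.

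Otherwise let $m'=\min\{m,\lfloor(360\eta)^{-2}\rfloor\}$, and suppose that $N\le m'n/2$. Take $A_i=I+W_i/(9\sqrt n)$ for $i\le m'$, with independent Wigner matrices, and $A_i=0$ for $i>m'$.

An $n\times n$ standard Gaussian matrix has norm above $2\sqrt n+t$ with probability at most $e^{-t^2/2}$ [24, Theorem II.13]. With $t=4\sqrt n$, we get $0\preceq A_i\preceq2I$ for all $i$, except with probability $me^{-8n}<0.001$. Hence, with probability at least $0.89$,
$$\|H-A\|_F^2\le n(2\eta m')^2\le m'n/32400.\tag{11}$$

Now condition on all queries and answers, and on the randomness of the method. Let $d_i$ be the codimension of the span of the queries to $A_i$. Then $\sum_{i\le m'}d_i\ge m'n/2$. By Lemma 3.3(a), $A$ is conditionally Gaussian, with total variance
$$v=\frac1{81n}\sum_{i\le m'}d_i(d_i+1)\ge\frac{m'n}{324}.$$
If $v_j$ are the eigenvalues of its covariance, then for $\lambda>0$,
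$$\mathbb E\,e^{-\lambda\|H-A\|_F^2}\le\prod_j(1+2\lambda v_j)^{-1/2}\le(1+2\lambda v)^{-1/2}.$$
Taking $\lambda=50/v$ gives $\Pr(\|H-A\|_F^2\le v/100)\le\sqrt{e/101}<0.17$. This contradicts (11), so $N>m'n/2$. □

If $n<\ln m$, the bound $N\ge0.8m$ is already within a logarithm of the trivial upper bound $mn$.

## 8 Conclusions

We have shown that the Hessian of a sum of $m$ convex quadratics can be learned to a constant factor from nearly $m+n$ component gradients, with no dependence on conditioning. With this metric, the IUG method attains the optimal randomized complexity for strictly convex sums, up to logarithms, until it becomes cheaper to read every component in full. The same construction gives Newton-type rates for convex components with Lipschitz Hessians whose sum has a stable Hessian.

The results concern gradient counts in exact arithmetic. They require a dense $n\times n$ metric and subproblems in that metric, and the finite-difference version also stores its past answers. We have not optimized the constants or tested the method numerically. The exact powers of the logarithms, and a version that is stable in fixed precision, remain open.
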